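# A Sharp Covariance Threshold for the Linear Growth of Backlog in Tandem Networks with Associated Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic network calculus, end-to-end bounds that are linear in the number $H$ of nodes usually rest on independent nodes and moment generating functions. We derive such bounds from means and covariances. The service is assumed stationary in time and associated (positively dependent) across both time slots and nodes. The arrivals are stationary and associated, with summable covariances and utilization $\rho<1$. If the service covariances are summable against the $q$-th power of the logarithm of the lag for some $q>1/2$, then the mean backlog and each delay quantile are $O(H)$. If in addition the service is stationary across nodes, or if $q>3/2$, the bounds have the order $H/(1-\rho)$ of a network of M/M/1 queues. The exponent $1/2$ is sharp: at $q=1/2$, even independent on-off nodes can have superlinear mean backlog. For $0\le q<1/2$, the worst-case growth of the mean backlog is $H(\log H)^{1/2-q}$, up to powers of $\log\log H$.

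## I. Introduction

Queueing theory gives exact end-to-end results for only a few networks. For $H$ M/M/1 queues in series at utilization $\rho$, the mean backlog is $H\rho/(1-\rho)$. A central aim of stochastic network calculus is to find out how far this behaviour extends.

For independent nodes, moment generating functions give bounds of order $H$ [3]. Without independence, exponentially bounded burstiness gives order $H\log H$ [4], and such growth can occur [5]. For heavy-tailed models, the bounds of [6] grow like a higher power of $H$. Martingale methods improve the accuracy for independent or Markov-modulated models with exponential moments [7], [8].

Angrishi and Killat [1] proposed replacing the union bound in a tandem network by maximal inequalities for demisubmartingales. Newman and Wright [9] introduced these processes to study associated random variables, which suggests that the approach should not need independence. The obstacle is that a network requires a maximum over $H$ time parameters. In [1] this is handled by a tail bound, uniform in $t$, for the largest service deficit over all subintervals of $[0,t]$. That bound cannot hold for nonconstant i.i.d. service, because arbitrarily long runs of poor service eventually occur. We do not use it.

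In this paper, we prove a maximal inequality for the service of the whole network under association, and deduce backlog and delay bounds. They need no independence between slots, between nodes, or between arrivals and service, and no moments beyond the second. We also show that the exponent in our covariance condition for linear growth cannot be lowered.

The closest mathematical results concern last passage percolation with i.i.d. weights. Martin [11] gave a sufficient condition for linear growth. Ganguly, Ginsburg and Nam [12] showed that finite variance is not enough, and Baslingker, Spivak and Virág [13] found the exact condition. Our threshold is the covariance counterpart of theirs, and our counterexample adapts the multiscale constructions of [12], [13]. The upper bound in [13] exposes independent Poisson layers one at a time. An associated field need not have such layers, so we use a different argument, in which dependence enters only through covariances.

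Section II describes the model. Section III proves the bounds and examines their accuracy, and Section IV concludes.

## II. Notation and Assumptions

Time is slotted. A flow crosses nodes $1,\dots,H$, which are empty at time $0$. The cumulative arrivals and departures at node $h$ are $A_h(t)$ and $D_h(t)$, with $A_{h+1}=D_h$. We write $A=A_1$, $D=D_H$ and $A(u,t)=A(t)-A(u)$, and set $A(t)=0$ for $t\le0$. The end-to-end backlog and delay are
$$B(t)=A(t)-D(t),\qquad W(t)=\inf\{d\ge0: A(t-d)\le D(t)\}.$$

Node $h$ offers service $s(h,t)\ge0$ in slot $t$. With $S_h(u,t)=\sum_{u<i\le t}s(h,i)$, it is a dynamic server [2]:
$$D_h(t)\ge\min_{0\le u\le t}\{A_h(u)+S_h(u,t)\}.\tag{1}$$
Iterating (1) gives
$$D(t)\ge\min_{0\le u\le t}\{A(u)+S_{net}(u,t)\},\qquad S_{net}(u,t)=\min_{h(\cdot)}\sum_{u<i\le t}s(h(i),i),\tag{2}$$
where $h(\cdot)$ ranges over nondecreasing maps into $\{1,\dots,H\}$. Equality in (1) gives equality in (2).

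A family of random variables is *associated* if any two coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance, whenever it is defined. Independent variables are associated. Functions of associated variables that are all nondecreasing, or all nonincreasing, are again associated [10].

We call $v=(h,t)\in\mathbb Z^2$ a *site* and put $|v|=|h|+|t|$. We make two assumptions.

* **Service.** The family $(s(v))_{v\in\mathbb Z^2}$ is associated, square integrable and jointly stationary under time shifts. A finite network can be padded with constant-rate nodes. Put
$$\mu=\inf_hE[s(h,0)],\qquad r(v)=\sup_{v'}\operatorname{Cov}(s(v'),s(v'+v)).$$
* **Arrivals.** The increments $a(t)\ge0$ of $A$ form a stationary associated sequence with mean $\lambda<\mu$ and $\sigma_A^2=\sum_{t\in\mathbb Z}\operatorname{Cov}(a(0),a(t))<\infty$.

The joint law of arrivals and service is arbitrary. We write $\rho=\lambda/\mu$ and $\Delta=\mu-\lambda$. The network is *homogeneous* if the law of $s$ is also invariant under shifts of the node index. For $0\le q\le2$, define
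$$V_q=\mu^2+\sum_{v\in\mathbb Z^2}r(v)\log^q(e+|v|).\tag{3}$$

For example, a link rate that increases with a Gaussian shadowing field is associated when that field has nonnegative covariances [14]. As a second example, let each site independently, with probability $\pi$, start an outage that blocks $J$ consecutive unit-rate nodes for $L$ slots, where the pairs $(J,L)$ are i.i.d. Then
$$V_q\le1+\pi E[(JL)^2\log^q(e+J+L)].$$
If $L$ has a power tail, the effective capacity is zero, although $V_q$ may be finite.

Throughout, $x_+=\max(x,0)$. The letter $C$ denotes absolute constants and $C_q$ constants depending only on $q$. Their values may change between occurrences.

## III. Probabilistic Bounds on Backlog and Delay

With $H'=H+16$, let
$$\Lambda_q(H)=\begin{cases}1&\text{if }q>1/2,\\ (\log H')^{1/2-q}(\log\log H')^4&\text{if }q\le1/2.\end{cases}$$

**Theorem 3.1.** *Under the assumptions of Section II, let $V_q<\infty$ for some $q\in[0,2]$. Put $\Theta=0$ if the network is homogeneous or $q>3/2$, and $\Theta=V_q/\Delta^2$ otherwise. Let*
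$$\mathcal B=\frac{\sigma_A^2+C_qV_qH\,(\Lambda_q(H)+\Theta)}{\mu(1-\rho)}.\tag{4}$$
*Then the following bounds hold for all $H\ge1$ and $t\ge0$.*

1. *Backlog bound: $E[B(t)]\le\mathcal B$. Hence $P\{B(t)>x\}\le\mathcal B/x$ for $x>0$.*
2. *Delay bound: $P\{W(t)>d\}\le2\mathcal B/(\mu d)$ for every integer $d\ge1$.*

Multiplying $s(h,t)$ by $\mu/E[s(h,0)]\le1$ preserves (1) and association, and keeps the covariances below $r$. In the proof we therefore assume that every node has mean rate $\mu$. The main step is the following maximal inequality.

**Lemma 3.1.** *Let $H$ and $N$ be powers of two, and let*
$$G=\max_{0\le u\le t\le NH}\{\mu(t-u)-S_{net}(u,t)\}.$$
*Then*
$$E[G]\le C_qH\sqrt{V_qN\,(\Lambda_q(H)+N^{1/2})}.$$
*The term $N^{1/2}$ can be omitted if the network is homogeneous or $q>3/2$.*

The idea is to allow each path in (2) a deterministic amount of deficit at every scale, and to pass any excess to the next scale. A large excess needs either one large local deficit or simultaneous excesses in two disjoint regions. Covariances control both possibilities. The allowances have a small total because a monotone path is nearly straight at most scales.

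We first collect some consequences of association. For variables $(X_v)$ and a finite index set $U$, write $X(U)=\sum_{v\in U}X_v$. A function $F$ of $(X_v)_{v\in U}$ is *controlled by* $U$ if it is nondecreasing and 1-Lipschitz in each coordinate. It is then controlled by every finite superset of $U$. Parts (a) and (b) below use Newman's comparison argument [15]. Part (c) is the argument of Kingman [17] and of Newman and Wright [16].

**Lemma 3.2.** *Let $(X_v)$ be associated and square integrable, and let $F,F'$ be controlled by $U,U'$.*

(a) $\operatorname{Cov}(F,F')\le\operatorname{Cov}(X(U),X(U'))$.

(b) *If the $X_v$ are centered, then $E(F-EF-x)_+\le E(X(U)-x)_+$ for all $x$.*

(c) *Let $(X_i)_{i\in\mathbb Z}$ be stationary and associated, with mean $-\eta\le0$ and $\sum_i\operatorname{Cov}(X_0,X_i)\le\chi$. Put $M_n=\max_{0\le k\le n}(X_1+\dots+X_k)$. If $\eta=0$, then $EM_n^2\le n\chi$. If $\eta>0$, then $E\sup_nM_n\le\chi/(2\eta)+\eta/2$.*

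***Proof:*** The functions $X(U)-F$ and $X(U')-F'$ are nondecreasing. The difference between the two sides of (a) is
$$\operatorname{Cov}(X(U)-F,X(U'))+\operatorname{Cov}(F,X(U')-F')\ge0.$$
For (b), let $I$ be the indicator of $\{F-EF>x\}$. Since $\operatorname{Cov}(X(U)-F,I)\ge0$,
$$E[(F-EF-x)I]\le E[(X(U)-x)I]\le E(X(U)-x)_+.$$
For (c), write $M_{n+1}=(X_1+M_n')_+$, where $M_n'$ has the law of $M_n$ and is controlled by $\{2,\dots,n+1\}$. Squaring and using (a) gives
$$0\le EM_{n+1}^2-EM_n^2\le\chi+\eta^2-2\eta EM_n.$$
Both claims follow. ∎

**Cells and tubes.** Until Lemma 3.1 is proved, we choose the unit of data so that $V_q=1$. The deficits $X_v=\mu-s(v)$ are centered and associated. They satisfy $X_v\le1$ and $\operatorname{Var}X(U)\le|U|$.

For $v=(h,t)$, put $\tau(v)=h+\lceil t/N\rceil$. The *cell* $(\tau,h)$ consists of the $N$ sites $v$ at node $h$ with $\tau(v)=\tau$. Let $\xi(\tau,h)$ be $N^{-1/2}$ times the largest sum of $X$ over a possibly empty interval of slots in this cell. Lemma 3.2(c), applied to $X$ and $-X$, gives
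$$0\le\xi\le\sqrt N,\qquad E\xi\le2.$$

A *path* is an integer-valued function $\gamma(\tau)$ with increments in $\{0,1\}$. A map $h(\cdot)$ in (2) meets each cell in an interval of slots, and the cells it meets can be completed to a path. Thus, with $2^K=2H$,
$$G\le\sqrt N\,\max_\gamma\sum_{\tau=1}^{2^K}\xi(\tau,\gamma(\tau)),\tag{5}$$
where $\gamma$ takes values in $\{1,\dots,H\}$.

A dyadic interval $I\subset\{1,\dots,2^K\}$ of length $2^k$ has *level* $k$. A *tube* over $I$, with affine axis $f$ and width $w\ge1$, is the set of cells
$$T=\{(\tau,h):\tau\in I,\ |h-f(\tau)|\le w\}.$$
We define its size as $|T|=2^kw$. It has at most $3w$ cells for each $\tau$. Its restrictions to the two halves of $I$ are $T^-$ and $T^+$. The sum of $X$ over its sites is $X(T)$.

**Dependence at each scale.** For $j\ge1$, put
$$\kappa_j=3\sum_{v:\,1\le\tau(v)\le2^j}r(v)\,\tau(v)\,2^{-j}.$$
This will bound the covariance between the halves of a tube.

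To measure large local deficits, we group the levels into *epochs*. Epoch $m\ge0$ consists of the levels $k_m\le k<k_{m+1}$, where
$$k_0=0,\qquad k_{m+1}=k_m+\ell_m,\qquad \ell_m=\lceil5\log_2(m+2)\rceil.$$
For $m\ge1$, an *$m$-rectangle* consists of $2^{k_{m-1}+3}$ consecutive nodes during $N2^{k_{m-1}+3}$ consecutive slots. Put $x_m=4m^22^{k_{m-1}}\sqrt N$ and $x_m'=2^{k_{m+2}}\sqrt N$. If $m^4\le N$, let
$$\zeta_m=\sup_R\ \sup_{x_m\le x\le x_m'}\frac{x\,E(X(R)-x)_+}{|R|},$$
where $R$ ranges over $m$-rectangles and $|R|$ counts sites. If $m^4>N$, let $\zeta_m=0$.

**Lemma 3.3.**

(a) *Every tube $T$ of level $j\ge1$ satisfies $\operatorname{Cov}(X(T^-),X(T^+))\le\kappa_jN|T|$. Moreover, $\sum_{j>k}\kappa_j\le C(k+1)^{-q}$ for $k\ge0$.*

(b) *For $M\ge1$, $\zeta_M\le CM^{-q}$. In a homogeneous network, $\sum_{m\ge M}\zeta_m\le CM^{-q}$.*

***Proof:*** Splitting the sum at $|v|=2^{k/2}$ and using $V_q=1$ gives
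$$\psi(k):=\sum_vr(v)\min(1,|v|2^{-k})\le C(k+1)^{-q}.\tag{6}$$

(a) The difference $\tau(v'+v)-\tau(v')$ equals $\tau(v)$ or $\tau(v)-1$. Suppose that $v'$ is a site of $T^-$ and $v'+v$ is a site of $T^+$. Then $1\le\tau(v)\le2^j$, and $\tau(v')$ is one of the last $\tau(v)$ values in $T^-$. There are at most $3wN\tau(v)$ such sites $v'$, which proves the covariance bound. Since $\tau(v)\le|v|$, summing a geometric series gives $\sum_{j>k}\kappa_j\le6\psi(k)$.

(b) Choose a smooth function $\phi_m$ that vanishes on $(-\infty,x_m/4]$ and satisfies
$$0\le\phi_m''\le1,\qquad |\phi_m''''|\le C/x_m^2,$$
with $\phi_m''=1$ on $[x_m/2,x_m']$ and $\phi_m''=0$ on $[2x_m',\infty)$. The supports of the $\phi_m''$ have bounded overlap, so $\sum_m\phi_m''\le C$. For $x\in[x_m,x_m']$ we have $\phi_m'(x)\ge x/2$, and hence
$$x(y-x)_+\le2\phi_m(y)\quad\text{for all }y.\tag{7}$$

Let $P_0$ be a square of sites with side $2^a$, where $a=\lfloor k_{M-1}/2\rfloor$. Doubling one side at a time, form rectangles $P_0,P_1,\dots$ that include an $m$-rectangle for every $m\ge M$. Put
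$$n_i=|P_i|,\qquad \chi_i=n_i^{-1}\sum_{v,v'\in P_i}r(v-v').$$
The $\chi_i$ are nondecreasing, and
$$\sum_i(\chi_{i+1}-\chi_i)\le\sum_vr(v)-\chi_0\le\psi(a)\le CM^{-q}.\tag{8}$$

Let $R$ be a translate of $P_{i+1}$, and let $U,U'$ be the sums of $X$ over the two translates of $P_i$ that form it. The kernel
$$\mathcal H_R(x,y)=\operatorname{Cov}(1_{\{U>x\}},1_{\{U'>y\}})$$
is nonnegative. By Hoeffding's covariance identity, its integral is $\operatorname{Cov}(U,U')\le n_i(\chi_{i+1}-\chi_i)$.

Let $U^*$ be a copy of $U'$ independent of $U$. The identity
$$\phi_m(u+u')-\phi_m(u)-\phi_m(u')=\int_0^u\!\int_0^{u'}\phi_m''(x+y)\,dy\,dx$$
and Fubini's theorem give
$$E\phi_m(U+U')=E\phi_m(U+U^*)+\iint\phi_m''(x+y)\mathcal H_R(x,y)\,dx\,dy.$$
The variables $U,U^*$ are centered, with variances at most $n_i$. By Taylor's formula, the function $g(x)=E\phi_m(x+U^*)-\phi_m(x)$ satisfies $|g''|\le Cn_i/x_m^2$. A second application, to $Eg(U)-g(0)$, gives
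$$E\phi_m(U+U^*)\le E\phi_m(U)+E\phi_m(U')+Cn_i^2/x_m^2.$$

Let $f_m(i)$ be the supremum of $E\phi_m(X(P))/n_i$ over translates $P$ of $P_i$. We have shown that
$$f_m(i+1)\le f_m(i)+\frac{Cn_i}{x_m^2}+\iota_{m,i},\qquad \iota_{m,i}=\sup_R\frac1{n_i}\iint\phi_m''(x+y)\mathcal H_R(x,y)\,dx\,dy.$$
For $m\ge M$ we have $f_m(0)=0$, because a sum over $4^a$ sites is at most $4^a\le x_m/4$. Summing until $P_i$ is an $m$-rectangle, and using (7), yields
$$\zeta_m\le Cm^{-4}+2\sum_i\iota_{m,i}.$$
We always have $\iota_{m,i}\le\chi_{i+1}-\chi_i$. In a homogeneous network $\mathcal H_R$ does not depend on the translate, so $\sum_m\iota_{m,i}\le C(\chi_{i+1}-\chi_i)$. Both claims follow from (8). ∎

**Allowances and excesses.** Put $\nu_0=1$, and define
$$\nu_m=m^{-3}+\zeta_m+\sum_{k_{m-1}<j\le k_{m+1}}\kappa_j\quad(m\ge1),\qquad \bar\nu_m=\sum_{i=0}^m2^{i-m}\nu_i.$$
Then $(m+1)^{-3}\le\bar\nu_m\le C$. For a level $k$ in epoch $m$, set
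$$\alpha_k=C_*\ell_m\bar\nu_m,\qquad p_k=c_*/\ell_m,\qquad w_k=2^k/(k+1).$$
The absolute constants $c_*\le1$ and $C_*\ge16$ will be chosen below. The $w_k$ are nondecreasing and at least one. If $j\le k$ lies in the same epoch as $k$ or in the preceding one, then
$$\alpha_j\le2\alpha_k,\qquad p_j\le2p_k.\tag{9}$$

Fix a path $\gamma$. For $I$ of level $k$, let $w(I)$ be the least $w\ge w_k$ such that $\gamma|_I$ lies in a tube of width $w$. Note that $w(I)\le2^k$. The *allowance* on $I$ is
$$c(I)=64\sqrt{\alpha_k2^kw(I)}.$$
Starting from $y(\{\tau\})=\xi(\tau,\gamma(\tau))$, define recursively
$$z(I)=(y(I)-c(I))_+,\qquad y(I)=z(I^-)+z(I^+),\tag{10}$$
where $I^\pm$ are the halves of $I$. This recursion has the form studied by Derrida and Retaux [19], with thresholds that here depend on the path.

For a tube $T$ over $I$, let $Y(T)$ and $Z(T)$ be the maxima of $y(I)$ and $z(I)$ over paths in $T$, or zero if there is no such path. As functions of the field $X/\sqrt N$, both are controlled by the sites of $T$. Finally, put $b(T)=\sqrt{\alpha_k|T|}$.

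**Lemma 3.4.** *There are absolute constants $c_*,C_*,C_1$ such that every tube of level $k$ and width $w$ satisfies*
$$E(Y(T)-b(T))_+\le p_kb(T)\qquad\text{if }w_k\le w\le2^{k+1},\tag{11}$$
$$E(Z(T)-b(T)/32)_+\le C_1p_kb(T)\qquad\text{if }w_k\le w\le2^{k+2}.\tag{12}$$

***Proof:*** *Step 1: (11) at a given level implies (12) at that level.* Let $w_k\le w'\le w$. The paths in $T$ with $w(I)\le w'$ can be covered by at most $25(w/w')^2$ tubes of width $2w'$, with each path lying in one of them. Indeed, the axis of a tube of width $w'$ containing such a path is within $2w$ of the axis of $T$ at both ends of $I$. Round these two differences towards zero to multiples of $w'$.

For paths with $w(I)\le2^{-11}w$, if there are any, use $w'=2^{-11}w$. The covering tubes $T'$ have $b(T')=b(T)/32$, and $z(I)\le Y(T')$ for the tube containing the path.

For the other paths, use $w'=\min(w,2^k)$. Now $b(T')\le\sqrt2\,b(T)\le c(I)$, so $z(I)\le(Y(T')-b(T'))_+$.

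Combining the two cases,
$$(Z(T)-b(T)/32)_+\le\sum_{T'}(Y(T')-b(T'))_+.$$
The number of terms is bounded by an absolute constant, and (11) applies to each. This gives (12), with $C_1$ independent of $c_*$ and $C_*$.

*Step 2: setting up the induction for (11).* Let $T$ have level $k$ in epoch $m$ and width $w\in[w_k,2^{k+1}]$. Assume (11) and (12) at all lower levels. Write
$$j_0=k_{m-1},\qquad b=b(T),\qquad b_0=b/\sqrt{C_*}=\sqrt{\ell_m\bar\nu_m|T|}.$$
We have $2^{\ell_{m-1}}\ge(m+1)^5$, $k_{m+1}=O(m\log m)$ and $4^k/(k+1)\le|T|\le2\cdot4^k$. Together with the bounds on $\bar\nu_m$, these give an absolute $m_0$, independent of $c_*$ and $C_*$, such that for $m\ge m_0$,
$$7\le k-j_0\le2\ell_m,\qquad w>2^{j_0+1},\qquad x_m\le b_0\sqrt N\le x_m'.\tag{13}$$
Assume for now that $m\ge m_0$.

For $j_0\le j\le k$, we form a family $\mathcal F_j$ of tubes over the dyadic intervals $J\subset I$ of level $j$.

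* If $w\le2^{j+1}$, take the restriction of $T$ to each $J$.
* Otherwise, round the possible values of a path at the first point of $J$ to a grid of spacing $2^j$, with at most $3w/2^j$ points. Take the tubes of width $2^{j+1}$ whose constant axes are these points.

For every path in $T$, the restriction to $J$ lies in a tube of $\mathcal F_j$. Also,
$$|T'|\le2^{j-k}|T|\quad(T'\in\mathcal F_j),\qquad \sum_{T'\in\mathcal F_j}|T'|\le6|T|.\tag{14}$$

*Step 3: a sample-path inequality.* Put $\theta_j=2^{(j-k)/2}b/32$, so that $\sum_{j\le k}\theta_j\le b/8$. If $z_1\ge z_2\ge0$ and $x\ge b/2$, then
$$(z_1+z_2-x-\theta_j)_+\le(z_1-x)_++\frac8b(z_1-\theta_j)_+(z_2-\theta_j)_+.\tag{15}$$
To see this, note that the left side is at most $(z_1-x)_++(z_2-\theta_j)_+$. It vanishes unless $z_1>b/4$, and in that case $z_1-\theta_j\ge b/8$.

Given a path in $T$, descend from $I$ to level $j_0$, always entering the half with the larger value of $z$. At level $j$, apply (15) with $x=b/2+\sum_{j_0<i<j}\theta_i$, and use $z\le y$ on the half entered. Maximizing over paths gives
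$$\begin{aligned}(Y(T)-b)_+\le{}&\sum_{T'\in\mathcal F_{j_0}}(Y(T')-b/2)_+\\&+\frac8b\sum_{j=j_0+1}^k\ \sum_{T'\in\mathcal F_j}(Z(T'^-)-\theta_j)_+(Z(T'^+)-\theta_j)_+.\end{aligned}\tag{16}$$

*Step 4: the products in (16).* By (9) and (14),
$$b(T'^\pm)^2\le\alpha_k|T'|\le(32\theta_j)^2.$$
Thus (12) at level $j-1$ bounds the mean of each factor. Lemmas 3.2(a) and 3.3(a) bound their covariance. Each product therefore has mean at most $(4C_1^2p_k^2\alpha_k+\kappa_j)|T'|$. By (13) and (14), the second line of (16) has mean at most
$$48b\sum_{j=j_0+1}^k\Big(4C_1^2p_k^2+\frac{\kappa_j}{\alpha_k}\Big)\le\frac b{\ell_m}\Big(384C_1^2c_*^2+\frac{48}{C_*}\Big).\tag{17}$$

*Step 5: the first sum in (16).* If $m^4>N$, then (13) gives $Y(T')\le2^{j_0}\sqrt N\le b_0\le b/2$, so the sum vanishes.

Suppose that $m^4\le N$. By (13), each $T'\in\mathcal F_{j_0}$ has a constant axis and width $2^{j_0+1}$. It therefore lies in an $m$-rectangle $R$, and there are at most $3|T|/4^{j_0}$ such tubes. By (9), (13) and (14), $b(T')\le b/8$. Hence (11) at level $j_0$ gives $EY(T')\le b/4$. Since $b_0\le b/4$, Lemma 3.2(b) yields
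$$E(Y(T')-b/2)_+\le E\big(X(R)/\sqrt N-b_0\big)_+\le64\cdot4^{j_0}\zeta_m/b_0.$$
The first sum thus has mean at most
$$\frac{192|T|\bar\nu_m}{b_0}=\frac{192\,b}{\ell_m\sqrt{C_*}}.\tag{18}$$

*Step 6: the constants.* Choose $c_*$ with $384C_1^2c_*\le1/2$. For sufficiently large $C_*$, (17) and (18) add up to at most $c_*b/\ell_m$. This is (11).

The epochs $m<m_0$ contain a bounded number of levels. For these, $EY(T)\le6|T|$, the size $|T|$ is bounded above, and $\bar\nu_m$ is bounded below. Enlarging $C_*$ makes (11) hold there too, which starts the induction. ∎

***Proof of Lemma 3.1:*** Apply (11) to the tube of level $K$ with axis zero and width $2^K$. By (5) and (10),
$$\frac{E[G]}{\sqrt N}\le2^{K+1}\sqrt{\alpha_K}+\max_\gamma\sum_Ic(I).\tag{19}$$

We claim that every path satisfies
$$\sum_Iw(I)^2/|I|\le C2^K.\tag{20}$$
This is an elementary case of Jones's estimate for the flatness of curves [18], and we include the proof. Set $\gamma(0)=\gamma(1)$. For a dyadic interval $J=(u,u']$ of length at least two, put
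$$d_J=\gamma\big(\tfrac{u+u'}2\big)-\tfrac12\big(\gamma(u)+\gamma(u')\big).$$
Bessel's inequality for the Haar system, applied to the increments of $\gamma$, gives $\sum_J4d_J^2/|J|\le2^K$.

On an interval $I$ of level $k$, the distance from $\gamma$ to its chord is at most $\sum_{j=1}^k\max_{J\subset I,\,|J|=2^j}|d_J|$. By Cauchy–Schwarz,
$$\frac{w(I)^2}{|I|}\le\frac{|I|}{(k+1)^2}+C\sum_{J\subset I}\Big(\frac{|J|}{|I|}\Big)^{1/2}\frac{d_J^2}{|J|}.$$
Summing over $I$ proves (20).

Put $\Gamma=\sum_{k\le K}\alpha_k^{2/3}$. Since
$$c(I)=64\,(\alpha_k^{2/3}|I|)^{3/4}\,(w(I)^2/|I|)^{1/4},$$
Hölder's inequality, (19) and (20) give
$$E[G]\le CH\sqrt N\,\Gamma^{3/4}.\tag{21}$$
Subadditivity of $x^{2/3}$ and the definition of $\bar\nu_m$ give
$$\Gamma\le C\sum_{0\le m\le K}\ell_m^{5/3}\nu_m^{2/3}.$$

Suppose that a nonnegative sequence $(e_m)$ satisfies $\sum_{m\ge M}e_m\le CM^{-q}$ for all $M\ge1$. Hölder's inequality on each block $2^n\le m<2^{n+1}$ gives
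$$\sum_{1\le m\le K}\ell_m^{5/3}e_m^{2/3}\le C\sum_{0\le n\le\log_2K}(n+1)^{5/3}2^{n(1-2q)/3}\le C_q\Lambda_q(H)^{2/3}.\tag{22}$$
By Lemma 3.3(a), this applies to $\nu_m-\zeta_m$. Lemma 3.3(b) handles the remaining terms $\zeta_m$ as follows.

* In a homogeneous network, (22) also applies to $\zeta_m$.
* If $q>3/2$, their contribution is at most $C\sum_m\ell_m^{5/3}m^{-2q/3}\le C_q$.
* In every case, their contribution is at most $C\sum_{m^4\le N}\ell_m^{5/3}\le CN^{1/3}$.

Substitution in (21) completes the proof. ∎

***Proof of Theorem 3.1:*** Put $c=(\lambda+\mu)/2$ and
$$Q_A(t)=\max_{0\le u\le t}\{A(u,t)-c(t-u)\},\qquad Q_S(t)=\max_{0\le u\le t}\{c(t-u)-S_{net}(u,t)\}.$$
By (2), $B(t)\le Q_A(t)+Q_S(t)$. If $W(t)>d$, then some $u<t-d$ satisfies $A(u,t-d)>S_{net}(u,t)$, and hence
$$Q_A(t-d)+Q_S(t)>cd\ge\mu d/2.$$
By Markov's inequality, it suffices to bound the means of $Q_A$ and $Q_S$. Lemma 3.2(c), applied backwards in time, gives $EQ_A(t)\le\sigma_A^2/\Delta+\Delta/4$.

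Adding nodes can only increase $Q_S$, so we may round $H$ up to a power of two. Note that $V_q/\Delta^2\ge1$. Let $N$ be the least power of two exceeding $C_q(V_q/\Delta^2)(\Lambda_q(H)+\Theta)$, and put $n=NH$. If this $C_q$ is large enough, Lemma 3.1 gives $E[G]\le n\Delta/4$.

Cut the past of $t$ into windows of $n$ slots, and let $G_1,G_2,\dots$ be the corresponding time shifts of $G$. They form a stationary associated sequence. By Lemma 3.2(a), its covariances sum to at most $HnV_q$. Moreover,
$$Q_S(t)\le\frac{n\Delta}2+\sup_{i\ge0}\sum_{j=1}^i\Big(G_j-\frac{n\Delta}2\Big).$$
The summands have mean between $-n\Delta/2$ and $-n\Delta/4$. Lemma 3.2(c) therefore gives
$$EQ_S(t)\le\frac{3n\Delta}4+\frac{2HV_q}\Delta\le\frac{C_qV_qH(\Lambda_q(H)+\Theta)}\Delta.$$
The remaining term $\Delta/4$ is at most $V_q/\Delta$, so (4) follows. ∎

**Accuracy of the bounds.** For a homogeneous network with $q>1/2$, (4) has the order $H/(1-\rho)$ of the M/M/1 network. The next theorem shows that the restriction on $q$ is necessary, and that the power of $\log H$ in $\Lambda_q$ is correct.

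**Theorem 3.2.** *For each $q\in[0,1/2]$, there is a homogeneous associated service field with independent nodes, values in $\{0,1\}$ and $V_q<\infty$, and a constant arrival rate $\lambda<\mu$, with the following property. If equality holds in (1), then $\underline B_H=\liminf_{t\to\infty}E[B(t)]$ satisfies*
$$\underline B_H/H\longrightarrow\infty.$$
*If $q<1/2$, then for all sufficiently large $H$,*
$$\underline B_H\ge H(\log H)^{1/2-q}(\log\log H)^{-4}.$$

***Proof:*** We refine a path one scale at a time, as in [12], [13], while accounting for the time it spends in an outage. The auxiliary notation is local to this proof.

*The network.* Put $\epsilon=10^{-3}$, $\lambda=1-\epsilon/16$, $L_m=(m!)^3$ and
$$\beta_m=\begin{cases}m^{-1-q}(\log m)^{-3}&\text{if }q<1/2,\\(m\log m\log\log m)^{-3/2}&\text{if }q=1/2.\end{cases}$$
Choose $m_1\ge8000$ such that $m^{-2}\le\beta_m\le1$ for $m\ge m_1$. For each such $m$, every site independently starts an outage of type $m$ with probability $\beta_m/L_m^2$. This outage blocks its node for $L_m$ slots. The service is zero at blocked sites and one elsewhere.

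The field is homogeneous and associated, and $\mu\ge1-\sum_m\beta_m/L_m>\lambda$. The covariance of two sites is at most the expected number of outages covering both. Hence
$$V_q\le1+\sum_m\beta_m\log^q(e+L_m)<\infty.$$

*The induction.* Let $U_m(a,n)$ be the expected maximum number of slots, out of $n$, that a nondecreasing map into $a+1$ consecutive nodes can spend in outages of type at most $m$. Fix an integer $N\ge m_1$. For $m\ge N$, put
$$\delta_m=(\beta_m/N)^{1/3},\qquad n_m=3\lceil L_m/\delta_m^2\rceil,\qquad g_m=\min\Big\{\frac\epsilon4,\ \frac1{16}\sum_{N<i\le m}\delta_i^2\Big\}.$$
Then $\delta_m\le1/16$, $N\le L_m$ and $n_m\le4L_m/\delta_m^2\le L_{m+1}/20$. We claim that for all integers $a\ge0$ and $n\ge1$,
$$U_m(a,n)\ge g_mn-\epsilon\frac{(Na-n)^2}n-n_m.\tag{23}$$

The claim is trivial for $m=N$. It is also trivial if $\omega=Na/n$ satisfies $|\omega-1|\ge1/2$. In the remaining case, assume (23) for $m-1$ and write $L=L_m$, $\delta=\delta_m$.

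Cut time into segments of $n_m$ slots. At each segment boundary $t$, fix the node to be $\lfloor\omega t/N\rfloor$. Within a segment, look for an outage of type $m$ that starts in a slot $t+1$, with $t$ in the middle third, at one of the $\lceil L/(N\delta)\rceil$ nodes following $\lfloor\omega t/N\rfloor$. The expected number of these outages is at least $\beta_m/(N\delta^3)=1$, so one exists with probability at least $1/2$.

If one exists, choose one using only the outages of type $m$, and stay at its node for its $L$ slots. The rest of the segment consists of at most two pieces. A piece lasts $n'\ge n_m/4$ slots and advances $a'$ nodes. Writing $Na'=\omega n'+d$, we have
$$|d|\le N\big(\lceil L/(N\delta)\rceil+1\big)+\tfrac32L\le6L/\delta.$$
In particular, $a'\ge0$. The values of $d$ in one segment have a sum of absolute value at most $N+\frac32L\le3L$. Summing over the pieces of the segment therefore gives
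$$\sum\frac{(Na'-n')^2}{n'}=\sum\Big((\omega-1)^2n'+2(\omega-1)d+\frac{d^2}{n'}\Big)\le(\omega-1)^2n_m+100L.$$

The pieces are independent of the outages of lower type, so (23) for $m-1$ applies to each. The expected blocked time in a segment is thus at least
$$\frac L2+g_{m-1}(n_m-L)-\epsilon\big((\omega-1)^2n_m+100L\big)-2n_{m-1}\ \ge\ \big(g_{m-1}-\epsilon(\omega-1)^2\big)n_m+\frac L4.$$
Since $L/4\ge\delta^2n_m/16$, summing over the complete segments proves (23).

*The backlog.* Suppose that
$$\sum_{N<m\le M}\beta_m^{2/3}\ge N^{2/3},\qquad H>L_{M+1}.\tag{24}$$
Then $g_M=\epsilon/4$. For $n=N(H-1)$ we have $n_M\le n/N\le\epsilon n/8$, so (23) gives $U_M(H-1,n)\ge\epsilon n/8$. Equality in (2) now yields, for $t\ge n$,
$$E[B(t)]\ge\lambda n-ES_{net}(t-n,t)\ge\epsilon N(H-1)/16.$$

Since $\sum_m\beta_m^{2/3}=\infty$, condition (24) can be met for every fixed $N$ once $H$ is large. This proves the first claim.

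For $q<1/2$, let $M$ be maximal with $L_{M+1}<H$, so that $M$ is of order $\log H/\log\log H$. Take $N=\lfloor(M/2)^{3/2}\beta_M\rfloor$. For large $H$ we have $m_1\le N\le M/2$, and the terms with $m>M/2$ already give (24). This $N$ is of order $M^{1/2-q}(\log M)^{-3}$, which proves the second claim. ∎

## IV. Conclusions

We proved a maximal inequality for the service of a tandem network whose nodes are jointly associated and stationary in time. Under the arrival assumptions of Section II, it gives backlog and delay bounds linear in $H$ whenever $V_q<\infty$ for some $q>1/2$. For the mean backlog, no exponent $q\le1/2$ suffices, and below $1/2$ the worst-case growth is determined up to powers of $\log\log H$.

These are scaling results. The constants are large and the tail bounds decay only like $1/x$, so exponential bounds remain preferable for small violation probabilities when they apply. We do not know whether the load-dependent term $\Theta$ is needed for heterogeneous networks with $q\le3/2$.
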